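\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\slk}{sl}

\begin{document}

\title{Lazy Primal-Dual Block Updates for Separable Saddle Point Problems: Beyond the Block Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lazy Primal-Dual Block Updates}
\institute{}
\maketitle

\begin{abstract}
We study strongly convex-concave bilinear saddle point problems whose dual variable splits into blocks. To halve the error, the best known stochastic primal-dual methods update block $i$ about $1+\rho_i$ times, where $\rho_i$ is the normalized spectral norm of its coupling matrix. We give a method that needs no more updates of any block, up to a constant factor, and polynomially fewer when a strongly coupled block has small dimension or decaying singular values. For blocks of dimensions $q_i$, the total is at most $\sum_i\min\{q_i,1+\rho_i\}$ up to logarithmic factors, and we prove that this is optimal among all randomized methods. When the ranges of the blocks have bounded overlap, the count of every block is optimal up to logarithmic factors, whatever its singular values. The bounds count proximal steps and matrix-vector products, not arithmetic operations.
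\end{abstract}

\section{Introduction}
The separable convex-concave saddle point (Sep-CCSP) problem is
\begin{equation}
\min_{x\in\R^d}\max_{y\in\R^q}\; g(x)+\frac1n\sum_{i=1}^n\big(\ip{x}{A_iy_i}-\phi_i^*(y_i)\big), \label{eq:problem}
\end{equation}
where $A_i\in\R^{d\times q_i}$ and $q=\sum_iq_i$. All functions are proper and closed, $g$ is $\lambda$-strongly convex, and each $\phi_i^*$ is $\gamma$-strongly convex. We write
\[
R_i=\|A_i\|,\qquad \rho_i=R_i/\sqrt{n\lambda\gamma},
\]
where $\|\cdot\|$ is the Euclidean or spectral norm. Regularized empirical risk minimization (ERM) with linear predictors is the case $q_i=1$. Matrix blocks arise from vector-valued losses, grouped measurements and structured penalties.

Zhang and Xiao \cite{zx} introduced the stochastic primal-dual coordinate method (SPDC). With uniform sampling, its rate depends on $\max_iR_i$. Zhu and Storkey \cite{zs} proposed AdaSPDC, which allows matrix blocks, and stated a rate in terms of the individual $R_i$. We examine that statement in Section~\ref{sec:compare}. The best established bound in terms of the $R_i$ is
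\begin{equation}
O\Big(\sum_i(1+\rho_i)\,\log\frac1\epsilon\Big) \label{eq:normbound}
\end{equation}
block updates, obtained by non-uniform sampling \cite{zx,aqry,cers,jst}. Bounds for each oracle separately, again in terms of norms, are given in \cite{nguyen}. For high-dimensional blocks of equal norm, (\ref{eq:normbound}) is essentially optimal \cite{lz,ws}.

Other work uses dimension or spectrum in place of the norm. Dong et al.\ \cite{dong} minimize a sum of Lipschitz functions of $q_i$ variables each with $O(q\log(q/\epsilon))$ subgradient calls in total. Fomin and Gasnikov \cite{fg} combine cutting planes in one low-dimensional block with acceleration in the other. For a single matrix, singular value decay reduces the number of matrix-vector products when the rest of the objective is quadratic or explicitly known \cite{liu,kos}. None of these results lets each of $n$ unknown functions be charged according to its own norm, dimension or spectrum, whichever is smallest.

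We obtain such a bound. Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, padded with zeros, and define
\[
\chi(X)=\min\{k\in\mathbb{N}:\ k\ge2,\ \sigma_k(X)\le k\}.
\]
Since $\sigma_k(X)\le\|X\|_F/\sqrt k$, we have
\begin{equation}
\chi(X)\le2+\min\{\rank X,\ \|X\|,\ \|X\|_F^{2/3}\}. \label{eq:chi}
\end{equation}
Our \emph{lazy primal-dual coordinate method} (LazyPDC) reduces the expected squared distance to the saddle point by the factor $\epsilon$. For all $i$ at once, it updates block $i$
\begin{equation}
O\left(\min\left\{1+\frac{R_i}{\sqrt{n\lambda\gamma}},\ \Lambda^3\chi\Big(\frac{A_i}{\sqrt{\lambda\gamma}}\Big)\right\}\log\frac1\epsilon\right) \label{eq:headline}
\end{equation}
times in expectation, where $\Lambda$ is logarithmic in $n$ and $\max_i\rho_i$. With a matching lower bound, this determines the complexity of (\ref{eq:problem}) in terms of the $R_i$ and $q_i$, up to logarithmic factors.

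Section~\ref{sec:frame} fixes the framework and the cost model. Section~\ref{sec:method} presents the method, the upper and lower bounds, and a comparison with earlier results. Section~\ref{sec:examples} gives examples and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Primal-Dual Framework and Cost Model}
\label{sec:frame}
From now on we use the variables $\sqrt\lambda\,x$ and $\sqrt{\gamma/n}\,y$, still written $x$ and $y$. Put $B_i=A_i/\sqrt{n\lambda\gamma}$ and $B=[B_1,\dots,B_n]$. Problem (\ref{eq:problem}) becomes
\begin{equation}
\min_x\max_y\; f_0(x)+\tfrac12\|x\|^2+\sum_{i=1}^n\Big(\ip{x}{B_iy_i}-f_i(y_i)-\tfrac12\|y_i\|^2\Big), \label{eq:normal}
\end{equation}
where $f_0,\dots,f_n$ are proper, closed and convex, and $\|B_i\|=\rho_i$. The unique saddle point $z^\star=(x^\star,y^\star)$ satisfies
\begin{equation}
-x^\star-By^\star\in\partial f_0(x^\star),\qquad B_i^Tx^\star-y_i^\star\in\partial f_i(y_i^\star). \label{eq:kkt}
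\end{equation}

An \emph{update} of block $i$ consists of one proximal step of $\phi_i^*$, with any centre and stepsize, and at most three products with $A_i$ or $A_i^T$. Thus an iteration of SPDC or AdaSPDC with batch size $m$ makes $m$ block updates and one proximal step of $g$. We count these two kinds of operation and do not charge other computation. For $k>1$, minimizing $f_i+\frac k2\|\cdot\|^2$ plus a linear function is one proximal step of $\phi_i^*$ (of $g$ if $i=0$).

SPDC and AdaSPDC are given the numbers $R_i$. Our method is given an \emph{envelope} of each block: a positive semidefinite $d\times d$ matrix $D_i$ with
\[
B_iB_i^T\preceq D_i^2,\qquad \|D_i\|=\rho_i .
\]
Write $X\vee c$ for the symmetric matrix $X$ with its eigenvalues below $c$ raised to $c$. There are three natural envelopes:
\begin{itemize}
\item the \emph{scalar} envelope $\rho_iI$;
\item the \emph{truncated} envelope $(B_iB_i^T)^{1/2}\vee\sigma_k(B_i)$, which needs only the top $k$ singular values and left singular vectors;
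\item the \emph{exact} envelope $(B_iB_i^T)^{1/2}$.
\end{itemize}
The matrix $G_i=D_i^+B_i$ satisfies $B_i=D_iG_i$ and $\|G_i\|\le1$. Let $\Pi_i$ be the orthogonal projector onto the range of $D_i$. An \emph{overlap} is a number $\omega\in[1,n]$ with $\sum_i\Pi_i\preceq\omega I$. The value $n$ is always valid, and $1$ is valid for orthogonal ranges. Finally, put $D=[D_1,\dots,D_n]$ and
\[
k_i=\chi(\sqrt\omega D_i),\qquad k_0=\chi(D),
\]
\[
\Gamma=3+\Big(\sum_i\rho_i^2\Big)^{1/2},\qquad P=n\Gamma,\qquad \Lambda=\lceil\log_2P\rceil .
\]

\section{Lazy Primal-Dual Coordinate Method}
\label{sec:method}
The method runs in stages, each of which halves the expected squared error. A stage consists of $40/h$ short \emph{ticks}, most of which make no update. The blocks are split into a \emph{lazy} set $\mathcal L=\{i:\Lambda^3k_i<1+\rho_i\}$ and its complement, the \emph{sampled} set $\mathcal S$. A sampled block is updated at random times, at the rate $\alpha_i=2+\rho_i$. Each lazy block, and also the primal variable, is controlled by a \emph{player} that decides for itself when it needs an update.

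\paragraph{A player.}
For $\zeta=(u,v)\in\R^\nu\times\R^\nu$ let $\psi(\zeta)=\ip uv$. A player works with a set $\mathcal T\subset\R^\nu\times\R^\nu$ that is monotone, meaning $\psi(\zeta-\zeta')\ge0$ for all $\zeta,\zeta'\in\mathcal T$. Its parameters are an integer $k\ge2$ and a symmetric matrix $M$ such that
\begin{equation}
k^2I\preceq M\preceq P^2I,\quad\text{and at most $k$ eigenvalues of $M$ exceed $k^2$.} \label{eq:M}
\end{equation}
It uses the norm $|\zeta|^2=u^TM^{-1}u+\|v\|^2$, with inner product $\ip\cdot\cdot_M$. It learns about $\mathcal T$ only by requesting an \emph{answer} to a point $\bar\zeta$. This is any $\zeta'\in\mathcal T$ with
\begin{equation}
\psi(\zeta'-\bar\zeta)\le-\tfrac k4|\zeta'-\bar\zeta|^2. \label{eq:answer}
\end{equation}

The player divides the stage into $40k$ \emph{epochs} of $1/(hk)$ ticks. Epoch $j$ has an anchor $\hat\zeta_j$, and $\hat\zeta_1=0$. The player maintains an unnormalized log-concave density $\mu$ on points $\xi=(\zeta,s_1,\dots,s_{40k})$. We write $\bar\xi$ for the current centroid of $\mu$ and $\bar\zeta=(\bar u,\bar v)$ for its first component. During epoch $j$, define
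\[
\slk(\xi)=s_j-\psi(\zeta-\hat\zeta_j),\qquad c_{\zeta'}(\xi)=\psi(\zeta'-\zeta)+\slk(\xi).
\]
The quadratic terms in $c_{\zeta'}$ cancel, so it is affine in $\xi$:
\begin{equation}
c_{\zeta'}(\xi)=\psi(\zeta'-\hat\zeta_j)-\ip{\nabla\psi(\zeta'-\hat\zeta_j)}{\zeta-\hat\zeta_j}+s_j. \label{eq:affine}
\end{equation}

Independently of the epochs, the player goes through at most $J=4\Lambda+8$ \emph{phases}. A phase ends after $Q=Ck\Lambda^2$ answers, where the integer $C$ is a large absolute constant. Phase $l$ uses
\[
\theta=\frac{6\cdot2^{l-1}}{P^4Q},\qquad \delta=4Jk\theta\ln(8Q).
\]
Its prior $\mu_0$ is the product of $\mathcal N(0,J\theta\diag(M,I))$ for $\zeta$ and the uniform law on $[-8P-2\delta,\,8P+2\delta]$ for each $s_j$. At the start of the phase, $\mu$ is reset to the restriction of $\mu_0$ to $\{|\zeta|\le2+\sqrt{8\nu J\theta}\}$. Algorithm~\ref{alg:player} describes one tick.

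\begin{algorithm}[t]
\caption{Tick $t$ of a player, in epoch $j$}
\label{alg:player}
\begin{enumerate}
\item While $\slk(\bar\xi)+\frac k2|\bar\zeta-\hat\zeta_j|^2\le0$, request an answer $\zeta'$ to $\bar\zeta$ and restrict $\mu$ to
\begin{equation}
c_{\zeta'}(\xi)+\tfrac k8|\zeta'-\hat\zeta_j|^2\ge0. \label{eq:cut}
\end{equation}
After the $Q$th cut of a phase, start the next phase. If phase $J$ has ended, stop and report \emph{overflow}.
\item Output $v^t=\bar v$, record $\bar\zeta^t=\bar\zeta$, and receive an input $u^t$.
\item Multiply $\mu$ by $\exp(-h\ell_t/\theta)$, where
\[
\ell_t(\xi)=c_{(u^t,v^t)}(\xi)-c_{(u^t,v^t)}(\bar\xi)+k\ip{\bar\zeta^t-\hat\zeta_j}{\zeta-\bar\zeta^t}_M .
\]
\item If the epoch ends, let $\hat\zeta_{j+1}$ be the average of its points $\bar\zeta^t$, projected in the norm $|\cdot|$ onto $\{|\zeta|\le2\}$.
\end{enumerate}
\end{algorithm}

\paragraph{The players used.}
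The primal player has $k=k_0$ and
\[
M_0=DD^T\vee k_0^2,\qquad \mathcal T_0=\{(u,x):u\in\partial f_0(x)\}.
\]
Its output is called $x$. The player of block $i\in\mathcal L$ has $k=k_i$ and
\begin{align*}
M_i&=\diag\big(k_i^2I_{q_i},\ (\omega D_i^2)\vee k_i^2\big),\\
\mathcal T_i&=\big\{\big((a-G_i^Tb,\,b),\,(y,\,G_iy)\big):a\in\partial f_i(y),\ b\in\R^d\big\}.
\end{align*}
Its output is called $(y_i,\tilde y_i)$. The component $\tilde y_i$ stands in for $G_iy_i$, so no product with $A_i$ is needed between updates. Lemma~\ref{lem:answers} shows that an answer costs one block update, or one proximal step of $g$. Algorithm~\ref{alg:stage} connects the players and the sampled blocks.

\begin{algorithm}[t]
\caption{One stage of LazyPDC}
\label{alg:stage}
\begin{enumerate}
\item Translate (\ref{eq:normal}) so that the current point is the origin. Compute
\[
\check z=\argmin_{z=(x,y)}\Big\{f_0(x)+\sum_if_i(y_i)+\|z\|^2\Big\}.
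\]
If $\check z=0$, return the origin. Otherwise rescale so that $\|\check z\|=1/\Gamma$.
\item Start the players. Set $w=0\in\R^d$, and $y_i=0$ for $i\in\mathcal S$. Let $\alpha=\sum_{i\in\mathcal S}\alpha_i$.
\item For $t=1,\dots,40/h$:
\begin{enumerate}
\item Collect the players' outputs. If a player overflows, return the origin. Otherwise let $z^t=(x,y_1,\dots,y_n)$.
\item Complete the players' ticks. Player $i\in\mathcal L$ receives $(-y_i,D_ix)$, and the primal player receives
\[
-x-\sum_{i\in\mathcal L}D_i\tilde y_i-\sum_{i\in\mathcal S}B_iy_i-\alpha(x-w).
\]
\item Draw at most one block, choosing $i\in\mathcal S$ with probability $h\alpha_i$. For this block compute
\begin{align*}
y_i^+&=\argmin_{y'}\big\{f_i(y')+\tfrac12\|y'\|^2-\ip{B_i^Tx}{y'}+\tfrac{\alpha_i}2\|y'-y_i\|^2\big\},\\
w^+&=x-B_i(y_i^+-y_i)/\alpha_i .
\end{align*}
Replace $y_i$ and $w$ by the projections of $y_i^+$ and $w^+$ onto the unit balls, and store $B_iy_i$.
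\end{enumerate}
\item Return the average of the $z^t$. Every returned point is mapped back to the coordinates in use before step 1.
\end{enumerate}
\end{algorithm}

Translation and rescaling preserve the form (\ref{eq:normal}) and the matrix $B$, because linear terms can be absorbed into the $f_i$. Step 1 costs $O(1)$ updates of each block and one proximal step of $g$.

It remains to choose $h$. All supports, anchors, outputs and inputs lie in bounded sets that are known in advance and do not depend on $h$. Hence there is a known bound $\Omega$ on the oscillation of every $\ell_t$ over the support of $\mu$. We take any $h>0$ such that $h\alpha\le1$ and, for every player and phase, $1/(hk)$ is an integer and $5h\Omega^2\le\theta^2$. The bounds on the number of updates do not depend on $h$.

\emph{Remark.} Several ingredients are classical. Making the monotonicity inequality affine with an extra scalar is the idea behind Fitzpatrick's function \cite{fitz}. Cuts at the centroid come from the centre-of-gravity method \cite{levin}. The analysis of exponential weights against a Gaussian comparator follows \cite{kn}. Condition (\ref{eq:answer}) is a relative error criterion of the kind used in \cite{ss,je}, and step 3(c) is a variant of SPDC with the primal correction of \cite{afc}. The new part is the player, and the inequality that pays for its cuts.

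\subsection{Convergence Analysis}
\begin{theorem}\label{th:main}
Let $z^{(T)}$ be the result of $T$ stages of LazyPDC started at $z^{(0)}$. Then
\[
\E\|z^{(T)}-z^\star\|^2\le2^{-T}\|z^{(0)}-z^\star\|^2 .
\]
In each stage, the expected number of updates of block $i$ is
\[
O\big(\min\{1+\rho_i,\ \Lambda^3k_i\}\big),\qquad i=1,\dots,n,
\]
and the number of proximal steps of $g$ is $O(\Lambda^3k_0)$, where $k_0\le2+\sum_i\min\{\rho_i,k_i\}$. If all blocks are made lazy instead, the method is deterministic, satisfies the same error bound, and updates block $i$ at most $O(\Lambda^3k_i)$ times per stage. All constants are absolute.
\end{theorem}

In the variables of (\ref{eq:problem}), the squared distance is $\lambda\|x-x^\star\|^2+\frac\gamma n\|y-y^\star\|^2$. To obtain (\ref{eq:headline}), take $\omega=n$ and let $k=\chi(\sqrt nB_i)=\chi(A_i/\sqrt{\lambda\gamma})$. Use the scalar envelope if $\rho_i\le k$. Otherwise use the envelope truncated at $k$, for which $k_i\le k$.

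The proof rests on Lemma~\ref{lem:player}, a lower bound on the quantity $h\sum_t\ip{u^t-u^\star}{v^t-v^\star}$ of a player. Every cut raises this bound by $\theta/3$. When the quantities of all players are added, the bilinear coupling cancels, so their sum is bounded above and there can be few cuts. Doubling $\theta$ from phase to phase turns this bound on the total into a bound for each player.

The next result shows that the counts are close to optimal.

\begin{theorem}\label{th:lower}
Fix $A_1,\dots,A_n$, $\lambda$, $\gamma$, and a set $\mathcal I$ of blocks with mutually orthogonal ranges; a single block always qualifies. There are a function $g$ and a distribution over $(\phi_1^*,\dots,\phi_n^*)$, satisfying the assumptions of (\ref{eq:problem}), with the following property. Suppose a randomized algorithm knows all the $A_i$ and $g$, learns about the $\phi_i^*$ through proximal steps, and on every instance returns $\hat z$ with $\E\|\hat z-z^\star\|^2\le\epsilon\|z^\star\|^2$, where $\epsilon\le10^{-6}q^{-3}$. Then for every $i\in\mathcal I$, its expected number of proximal steps of $\phi_i^*$ is at least $c\,\chi(B_i)$, where $c>0$ is absolute.
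\end{theorem}

\begin{corollary}\label{cor:tight}
Let $\epsilon\le10^{-6}q^{-3}$. The following hold up to a factor $O(\Lambda^3\log(1/\epsilon))$.
\begin{enumerate}
\item[(a)] For any prescribed $q_i$ and $R_i$, and $d\ge q$, the optimal worst-case total number of block updates is $\sum_i\min\{q_i,1+\rho_i\}$, and LazyPDC attains it.
\item[(b)] For every fixed matrix whose blocks have overlap $\omega=O(1)$, the optimal worst-case number of updates of block $i$ is $\chi(B_i)$. LazyPDC with exact envelopes attains it for all $i$ at once.
\end{enumerate}
\end{corollary}

\subsection{Further Comparison with AdaSPDC and Other Methods}
\label{sec:compare}
Theorem 1 of \cite{zs} states that, with uniform sampling, a weighted squared distance contracts by $\prod_t\theta^t$, where
\[
\theta^t=1-\Big(n/m+R^t_{\max}\sqrt{n/(m\lambda\gamma)}\Big)^{-1}
\]
and $R^t_{\max}$ is the largest norm in the $t$th batch. For equal norms and the best batch size $m=1$, this is the rate (\ref{eq:normbound}).

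For unequal norms the statement can appear stronger than (\ref{eq:normbound}), but it is not valid in general, even with an expectation on its right side. Take $n=2$ and $m=\lambda=\gamma=1$. Let $A_1$ be $N$ times an isometric embedding of $\R^N$, and let $A_2$ be a unit vector orthogonal to its range. Then $\E\prod_{t\le T}\theta^t\le(7/8)^T$, and the weights in the statement lie between $1$ and $O(N)$. So $O(\log N)$ iterations would reach $\epsilon=10^{-6}q^{-3}$, whereas Theorem~\ref{th:lower} requires order $N$. The proof in \cite{zs} treats the primal stepsize and $\theta^t$ as constants, although they depend on the sampled batch. We therefore compare with (\ref{eq:normbound}).

For each block, Theorem~\ref{th:main} is at most a constant factor above the corresponding term of (\ref{eq:normbound}), and it is smaller whenever $\rho_i\gg\Lambda^3k_i$. This is consistent with \cite{lz,ws}, whose lower bounds use high-dimensional blocks.

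The closest earlier result is that of Dong et al.\ \cite{dong}. If every block is low-dimensional, a total nearly linear in $q$ is their bound, which they prove for subgradient oracles and with fewer logarithms. Theorem~\ref{th:main} goes further in three ways. It bounds the count of each block. It replaces dimension by the spectral quantity $\chi$, which stays bounded as the dimension grows. It also combines this bound with (\ref{eq:normbound}) term by term.

The gain has a computational price. LazyPDC computes exact centroids of log-concave densities, so it does far more arithmetic per update than SPDC. We claim no improvement in running time or parallel depth.

\section{Examples}
\label{sec:examples}
We omit logarithmic factors and write $\kappa=R^2/(\lambda\gamma)$, assuming $\kappa\ge n$.

\subsection{Blocks of Different Sizes}
Take $n-1$ scalar losses and one penalty whose matrix is a multiple of an isometric embedding of $\R^{n^2}$. Let $\rho_i=n$ for every block. The norm bound (\ref{eq:normbound}) and the dimension bound $q$ are both of order $n^2$. LazyPDC needs order $n$ block updates and proximal steps of $g$, which is optimal.

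For ERM with $q_i=1$, every $k_i$ equals $2$ when exact envelopes are used. The deterministic version then updates \emph{each} loss only polylogarithmically many times.

\subsection{Blocks with Decaying Spectra}
Suppose $\sigma_j(A_i)\le Rj^{-a}$ for some $a>0$, with no bound on the dimensions. The norm bound is $\sqrt{n\kappa}$. With exact envelopes, $k_i\le2+(\omega\kappa/n)^{1/(2a+2)}$. The total number of updates is therefore at most of order
\[
\min\big\{\sqrt{n\kappa},\ n(\omega\kappa/n)^{1/(2a+2)}\big\}.
\]
For $a=1$ and arbitrary overlap, this is at most $n\kappa^{1/4}$. For $a=1$ and bounded overlap, the number of passes falls from $(\kappa/n)^{1/2}$ to $(\kappa/n)^{1/4}$. If we only know that $\|A_i\|_F\le R$, then (\ref{eq:chi}) gives $n\kappa^{1/3}$ updates.

\section{Conclusion \& Future Work}
\label{sec:end}
The number of updates that a block needs is not determined by its spectral norm. LazyPDC charges each block the smaller of a norm term and a spectral term, and this is optimal up to logarithms for every choice of block norms and dimensions.

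Three questions remain open. When the spectra decay and the ranges overlap heavily, our upper bound involves $\chi(\sqrt\omega B_i)$ while the lower bound is $\chi(B_i)$. The logarithmic factors are not matched. Finally, it would be useful to replace the centroids by inexpensive linear algebra.

\section*{Appendix: Proofs}
We first prove three lemmas and then the theorems. Besides Hoeffding's lemma, we use two published facts.
\begin{enumerate}
\item[(F1)] \emph{Gr\"unbaum's inequality} \cite{lv}. Under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.
\item[(F2)] \emph{Eigenangles of a random rotation} \cite[Ch.~3]{meckes}. Let $r\ge3$ be odd. A Haar matrix in $SO(r)$ has the eigenvalue $1$ and $(r-1)/2$ pairs $e^{\pm\mathrm i\vartheta}$. The angles $\vartheta\in(0,\pi)$ have intensity $\frac2\pi\sum_{j=0}^{(r-3)/2}\sin^2((j+\frac12)\vartheta)$, which is at most $r/\pi$.
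\end{enumerate}

\begin{lemma}\label{lem:player}
Consider a player satisfying (\ref{eq:M}), with $h$ chosen as in Section~\ref{sec:method}. Let $\zeta^\star=(u^\star,v^\star)\in\mathcal T$ with $|\zeta^\star|\le2$. Then $\mu$ always has positive mass, and the player requests at most $JQ=O(k\Lambda^3)$ answers. At every moment of every run,
\[
h\sum_t\ip{u^t-u^\star}{v^t-v^\star}\ \ge\ -|\zeta^\star|^2-P^{-4}+128\cdot\mathbf 1[\mathrm{overflow}],
\]
where the sum is over the completed ticks.
\end{lemma}

\begin{proof}
The bound $JQ$ holds by construction. Fix the run up to the moment considered, so that all inputs, answers and anchors are fixed vectors. Set $\hat\zeta_j=0$ for epochs that have not begun.

Consider one phase, with $N\le Q$ cuts. Let $\sum'$ denote the sum over the ticks whose step 3 falls in this phase, and let $\mathcal C$ be the set left by the initial restriction and the $N$ cuts. The mass of $\mu$ is
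\[
Z=\int_{\mathcal C}\exp\Big(-\frac h\theta{\sum}'\ell_t(\xi)\Big)\mu_0(\xi)\,d\xi .
\]

\emph{Step 1: upper bound on $Z$.} Suppose a cut is made. By (\ref{eq:answer}) and the inequality $|\zeta'-\hat\zeta_j|^2\le2|\zeta'-\bar\zeta|^2+2|\bar\zeta-\hat\zeta_j|^2$, the left side of (\ref{eq:cut}) at $\bar\xi$ is at most
\[
\slk(\bar\xi)+\tfrac k4|\bar\zeta-\hat\zeta_j|^2\le0 .
\]
That left side is affine and nonconstant in $\xi$. By (F1), the cut multiplies the mass by at most $1-1/e\le e^{-1/3}$.

Each $\ell_t$ is affine and vanishes at the current centroid, so it has mean zero. By Hoeffding's lemma, a tick multiplies the mass by at most $\exp(h^2\Omega^2/(8\theta^2))$. There are at most $40/h$ ticks, and $5h\Omega^2\le\theta^2$. Hence
\begin{equation}
\ln Z\le1-N/3. \label{eq:Zup}
\end{equation}

\emph{Step 2: a probability measure on $\mathcal C$.} Let $\eta\sim\mathcal N(0,J\theta k^2\diag(I,M^{-1}))$. Since $M\succeq k^2I$, we have $\E|\eta|^2\le2\nu J\theta$. So $|\eta|^2\le8\nu J\theta$ with probability at least $3/4$.

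For a fixed vector $a$, the variable $\ip{\nabla\psi(a)}\eta$ is a centred Gaussian of variance $J\theta k^2|a|^2$. Since $(\frac k8|a|^2+\delta)^2\ge\frac k2|a|^2\delta$, the inequality
\begin{equation}
\big|\ip{\nabla\psi(a)}\eta\big|\le\tfrac k8|a|^2+\delta \label{eq:slab}
\end{equation}
fails with probability at most $2\exp(-\delta/(4Jk\theta))=1/(4Q)$.

Let $\mathcal E$ be the event that $|\eta|^2\le8\nu J\theta$ and that (\ref{eq:slab}) holds with $a=\zeta'-\hat\zeta_j$ for each of the $N$ cuts. It has probability at least $1/2$ and is invariant under $\eta\mapsto-\eta$. Define a probability density $\mu^\star$ by taking $\zeta=\zeta^\star+\eta$, with $\eta$ conditioned on $\mathcal E$, and independently taking each $s_j$ uniform on $\psi(\zeta^\star-\hat\zeta_j)+[\delta,2\delta]$.

By (\ref{eq:M}), $|\psi(a)|\le\frac P2|a|^2$ for every $a$. Also $|\zeta^\star-\hat\zeta_j|\le4$. So these intervals lie in the support of $\mu_0$. On the support of $\mu^\star$, relations (\ref{eq:affine}) and (\ref{eq:slab}) and the monotonicity of $\mathcal T$ give, for each cut,
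\[
c_{\zeta'}(\xi)\ge\psi(\zeta'-\zeta^\star)+\delta-\ip{\nabla\psi(\zeta'-\hat\zeta_j)}\eta\ge-\tfrac k8|\zeta'-\hat\zeta_j|^2 .
\]
Thus $\mu^\star$ is supported in $\mathcal C$, and $Z>0$. This argument applies after every cut, so the centroid always exists.

\emph{Step 3: lower bound on $Z$.} The covariance of $\eta$ is at most the prior covariance of $\zeta$. Therefore the log-ratio of the unconditioned density of $\zeta^\star+\eta$ to the prior density, evaluated at $\zeta^\star+\eta$, is at most
\[
\ln\det(M/k^2)+\frac{|\zeta^\star|^2+2\ip{\zeta^\star}\eta_M}{2J\theta}.
\]
Here $\ln\det(M/k^2)\le2k\Lambda$ by (\ref{eq:M}), and $\E[\eta\mid\mathcal E]=0$ by symmetry. Accounting for the conditioning and for the $s_j$, we get
\begin{equation}
\mathrm{KL}(\mu^\star\|\mu_0)\le\frac{|\zeta^\star|^2}{2J\theta}+2k\Lambda+\ln2+40k\ln(4+16P/\delta). \label{eq:KL}
\end{equation}
Let $\xi^\star$ be the mean of $\mu^\star$. Since the $\ell_t$ are affine, Jensen's inequality gives
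\begin{equation}
\ln Z\ge-\mathrm{KL}(\mu^\star\|\mu_0)-\frac h\theta{\sum}'\ell_t(\xi^\star). \label{eq:Zlow}
\end{equation}

The first component of $\xi^\star$ is $\zeta^\star$, and $\slk(\xi^\star)=\frac32\delta$ in every epoch. For a tick $t$ in epoch $j$, put
\[
p_t=\ip{u^t-u^\star}{v^t-v^\star},\qquad d_t=\tfrac k2\big(|\hat\zeta_j-\zeta^\star|^2-|\bar\zeta^t-\zeta^\star|^2\big).
\]
The three terms of $\ell_t(\xi^\star)$ satisfy
\begin{align*}
c_{(u^t,v^t)}(\xi^\star)&=p_t+\tfrac32\delta,\\
-c_{(u^t,v^t)}(\bar\xi)&=-\slk(\bar\xi)\le\tfrac k2|\bar\zeta^t-\hat\zeta_j|^2,\\
k\ip{\bar\zeta^t-\hat\zeta_j}{\zeta^\star-\bar\zeta^t}_M&=d_t-\tfrac k2|\bar\zeta^t-\hat\zeta_j|^2 .
\end{align*}
The second line uses $v^t=\bar v$ and the exit condition of the while loop. Hence $\ell_t(\xi^\star)\le p_t+d_t+\frac32\delta$. Combining this with (\ref{eq:Zup}), (\ref{eq:KL}) and (\ref{eq:Zlow}) yields
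\begin{equation}
h{\sum}'(p_t+d_t)\ge\theta\Big(\frac N3-K\Big)-\frac{|\zeta^\star|^2}{2J}, \label{eq:phase}
\end{equation}
where
\[
K=1+\ln2+2k\Lambda+40k\ln(4+16P/\delta)+240Jk\ln(8Q).
\]
We have $\delta\ge6/(P^4Q)$. Since $k\le P$, we also have $\ln Q\le\ln C+O(\Lambda)$. So $K=O(k\Lambda^2\ln C)$, and $K\le Q/6$ once $C$ is a large enough absolute constant.

\emph{Step 4: summing the phases.} In phase $l$ we have $\theta Q/6=2^{l-1}P^{-4}$. The term $\theta(N/3-K)$ is therefore at least $2^{l-1}P^{-4}$ for a finished phase, and at least $-2^{l-1}P^{-4}$ for an unfinished one. The sum of these terms is at least $-P^{-4}$. After an overflow it is at least $2^{J-1}P^{-4}\ge128$. The last terms of (\ref{eq:phase}) sum to at least $-\frac12|\zeta^\star|^2$.

Finally, consider $h\sum_td_t$. By convexity and the nonexpansiveness of the projection, a finished epoch contributes at most $\frac12|\hat\zeta_j-\zeta^\star|^2-\frac12|\hat\zeta_{j+1}-\zeta^\star|^2$. An unfinished epoch contributes at most $\frac12|\hat\zeta_j-\zeta^\star|^2$. Hence $h\sum_td_t\le\frac12|\zeta^\star|^2$, and the lemma follows. \qed
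\end{proof}

\begin{lemma}\label{lem:answers}
The sets $\mathcal T_0$ and $\mathcal T_i$ are monotone, and the players satisfy (\ref{eq:M}). An answer costs one proximal step of $g$ for the primal player, and one update of block $i$ for player $i$. The points
\[
\zeta_0^\star=(-x^\star-By^\star,\ x^\star),\qquad
\zeta_i^\star=\big((-y_i^\star,D_ix^\star),\ (y_i^\star,G_iy_i^\star)\big)
\]
belong to $\mathcal T_0$ and $\mathcal T_i$ respectively. In the players' norms,
\[
|\zeta_0^\star|^2\le3\|z^\star\|^2,\qquad \sum_{i\in\mathcal L}|\zeta_i^\star|^2\le3\|z^\star\|^2 .
\]
\end{lemma}

\begin{proof}
The set $\mathcal T_0$ is the graph of a subdifferential. For two points of $\mathcal T_i$, the value of $\psi$ on their difference is $\ip{a-a'}{y-y'}\ge0$. Condition (\ref{eq:M}) follows from the definition of $\chi$, the bound (\ref{eq:chi}), $\omega\le n$ and $\|D\|\le\Gamma-3$.

For the primal player, let $x'$ minimize $f_0(x)-\ip{\bar u}x+\frac k2\|x-\bar v\|^2$, and put $\Delta=x'-\bar v$. Then $\zeta'=(\bar u-k\Delta,x')$ lies in $\mathcal T_0$. It satisfies $\psi(\zeta'-\bar\zeta)=-k\|\Delta\|^2$ and $|\zeta'-\bar\zeta|^2\le2\|\Delta\|^2$, so it is an answer.

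For player $i$, write $\bar\zeta=((\bar u_1,\bar u_2),(\bar v_1,\bar v_2))$ and compute
\[
r=\bar v_2-G_i\bar v_1,\qquad b=\bar u_2+kr,
\]
\[
y'=\argmin_y\big\{f_i(y)-\ip{\bar u_1+G_i^Tb}y+\tfrac k2\|y-\bar v_1\|^2\big\},\qquad \Delta=y'-\bar v_1 .
\]
Then $\zeta'=((\bar u_1-k\Delta,b),(y',G_iy'))$ lies in $\mathcal T_i$. Computing it takes one proximal step and three products. We have $\zeta'-\bar\zeta=((-k\Delta,kr),(\Delta,G_i\Delta-r))$. Thus $\psi(\zeta'-\bar\zeta)=-kX$, where
\[
X=\|\Delta\|^2+\|r\|^2-\ip r{G_i\Delta}\ge\tfrac12\|\Delta\|^2 .
\]
Moreover $|\zeta'-\bar\zeta|^2\le2X+\|G_i\Delta\|^2\le4X$. This gives (\ref{eq:answer}).

Membership of $\zeta_0^\star$ and $\zeta_i^\star$ is (\ref{eq:kkt}), with $b=D_ix^\star$. Since $M_0\succeq4I$ and $M_0\succeq BB^T$,
\[
|\zeta_0^\star|^2\le\big(\tfrac12\|x^\star\|+\|y^\star\|\big)^2+\|x^\star\|^2\le3\|z^\star\|^2 .
\]
Since $D_i\big((\omega D_i^2)\vee k_i^2\big)^{-1}D_i\preceq\Pi_i/\omega$, we have $|\zeta_i^\star|^2\le\frac94\|y_i^\star\|^2+\|\Pi_ix^\star\|^2/\omega$. Summing over $i$ and using $\sum_i\Pi_i\preceq\omega I$ completes the proof. \qed
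\end{proof}

\begin{lemma}\label{lem:sampled}
Suppose $\|z^\star\|\le1$, and let $V=\frac12\|w-x^\star\|^2+\frac12\sum_{i\in\mathcal S}\|y_i-y_i^\star\|^2$. Given the past, the expected change of $V$ in step 3(c) is at most
\[
h\Big\langle x-x^\star,\ \alpha(x-w)+\sum_{i\in\mathcal S}B_i(y_i-y_i^\star)\Big\rangle-\frac h2\sum_{i\in\mathcal S}\|y_i-y_i^\star\|^2 .
\]
\end{lemma}

\begin{proof}
The projections cannot increase $V$, so we ignore them. Suppose block $i$ is drawn, and put $\Delta=y_i^+-y_i$. Then $B_i^Tx-y_i^+-\alpha_i\Delta\in\partial f_i(y_i^+)$. Monotonicity and (\ref{eq:kkt}) give
\begin{multline*}
\tfrac{\alpha_i}2\big(\|y_i^+-y_i^\star\|^2-\|y_i-y_i^\star\|^2\big)\\
\le\ip{x-x^\star}{B_i(y_i^+-y_i^\star)}-\|y_i^+-y_i^\star\|^2-\tfrac{\alpha_i}2\|\Delta\|^2 .
\end{multline*}
Expanding the squares around $x$ gives
\[
\tfrac{\alpha_i}2\big(\|w^+-x^\star\|^2-\|w-x^\star\|^2\big)\le\ip{x-x^\star}{\alpha_i(x-w)-B_i\Delta}+\tfrac{\rho_i^2}{2\alpha_i}\|\Delta\|^2 .
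\]
We have $(\alpha_i^2-\rho_i^2)/(2\alpha_i)\ge1$ and $\|y_i^+-y_i^\star\|^2+\|\Delta\|^2\ge\frac12\|y_i-y_i^\star\|^2$. Add the two displayed inequalities, multiply by $h$, and sum over $i\in\mathcal S$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
It suffices to analyse one stage, conditionally on its starting point. Work in the translated variables. Put $f(z)=f_0(x)+\sum_if_i(y_i)$ and $Fz=(By,-B^Tx)$. Then $-2\check z\in\partial f(\check z)$ and $-z^\star-Fz^\star\in\partial f(z^\star)$. Monotonicity and $\ip{Fz^\star}{z^\star}=0$ give
\[
2\|\check z\|^2+\|z^\star\|^2\le(3+\|B\|)\|\check z\|\|z^\star\|\le\Gamma\|\check z\|\|z^\star\| .
\]
If $\check z=0$, then $z^\star=0$ and the stage is exact. Otherwise, after rescaling,
\[
\Gamma^{-2}\le\|z^\star\|\le1 .
\]
By Lemma~\ref{lem:answers}, Lemma~\ref{lem:player} applies to every player.

Let $W_t$ be the sum of $\ip{u^t-u^\star}{v^t-v^\star}$ over the players. The terms $\ip{x-x^\star}{D_i\tilde y_i-B_iy_i^\star}$ cancel between player $i$ and the primal player. What remains is
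\[
W_t=-\|x-x^\star\|^2-\sum_{i\in\mathcal L}\|y_i-y_i^\star\|^2-\Big\langle x-x^\star,\ \alpha(x-w)+\sum_{i\in\mathcal S}B_i(y_i-y_i^\star)\Big\rangle .
\]
By Lemma~\ref{lem:sampled}, the conditional expected change of $V$ in tick $t$ is at most $-hW_t-\frac h2\|z^t-z^\star\|^2$. Whether tick $t$ is completed is decided before its random draw. Also $V\ge0$, and initially $V\le\frac12\|z^\star\|^2$. Summing over the completed ticks gives
\[
\E\Big[h\sum_tW_t+\frac h2\sum_t\|z^t-z^\star\|^2\Big]\le\tfrac12\|z^\star\|^2 .
\]

Let $\mathcal O$ be the event that some player overflows. There are at most $n+1$ players, and $(n+1)P^{-4}\le2\Gamma^{-4}\le2\|z^\star\|^2$. Lemmas~\ref{lem:player} and~\ref{lem:answers} therefore give, on every run,
\[
h\sum_tW_t\ge-8\|z^\star\|^2+128\cdot\mathbf 1_{\mathcal O}.
\]
Consequently,
\[
\E\Big[h\sum_t\|z^t-z^\star\|^2\Big]+256\Pr(\mathcal O)\le17\|z^\star\|^2 .
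\]
As $\|z^\star\|\le1$, we get $\Pr(\mathcal O)\le17/256$. The output $\hat z$ is the origin on $\mathcal O$, and otherwise it is the average of $40/h$ points $z^t$. By convexity,
\[
\E\|\hat z-z^\star\|^2\le\Big(\frac{17}{40}+\frac{17}{256}\Big)\|z^\star\|^2\le\tfrac12\|z^\star\|^2 .
\]
This proves the rate. The argument holds for any partition of the blocks, including $\mathcal S=\emptyset$, when nothing is random.

Step 1 of a stage costs $O(1)$ calls of each kind. After it, a sampled block has at most $40\alpha_i$ updates in expectation, and a player requests $O(k\Lambda^3)$ answers. The choice of $\mathcal L$ gives the stated counts.

To bound $k_0$, let $t_i=\min\{\rho_i,k_i\}$ and $t=\sum_it_i$. Each $D_i$ is the sum of a matrix of rank at most $t_i$ and a matrix of norm at most $t_i$. Hence $D$ is the sum of a matrix of rank at most $t$ and a matrix of norm at most $t$. So $\sigma_{\lfloor t\rfloor+1}(D)\le t$, and $k_0\le2+t$. \qed
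\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
As in \cite{bhsw}, we use the rotation invariance of the unexplored part of a random matrix. Here the matrix is orthogonal, and the saddle point reveals the sign of its determinant. We work with (\ref{eq:normal}).

\emph{The instances.} For $i\notin\mathcal I$, let $f_i$ be the indicator of $\{0\}$. Call $i\in\mathcal I$ \emph{small} if $\chi(B_i)\le1500$, and \emph{large} otherwise. For a small block, let $f_i$ be the indicator of a fixed unit vector multiplied by a random sign.

For a large block, let $r$ be the largest odd integer with $500r\le\chi(B_i)-1$. Then $r\ge3$, and $r$ is of order $\chi(B_i)$. The definition of $\chi$ gives $\sigma_{500r}(B_i)>500r$. In particular $q_i\ge2r$ and $\sigma:=\sigma_r(B_i)>500r$. Let $U_i$ and $V$ hold the top $r$ left and right singular vectors of $B_i$, and let $S$ be the diagonal matrix of these singular values. Let $V'$ have $r$ orthonormal columns orthogonal to those of $V$. Draw $O$ from the Haar measure on the orthogonal group $O(r)$, and set
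\[
E=\tfrac12V(I-O)^T+\tfrac12V'(I+O)^T .
\]
Then $E^TE=I$. Let $f_i$ be the indicator of the range of $E$. All random choices are independent.

Let $f_0(x)=-\sum_{i\text{ large}}(U_i^Tx)_r$ on the sum of the ranges of the $U_i$, and $f_0=+\infty$ elsewhere. Because the ranges in $\mathcal I$ are orthogonal, the problem decouples. For a large block, $a^\star=U_i^Tx^\star$ maximizes
\[
2a_r-\|a\|^2-\tfrac14\|(I-O)Sa\|^2 .
\]
The maximum is $\beta:=a_r^\star=\|a^\star\|^2+\|y_i^\star\|^2\le1$. In particular, $\|z^\star\|^2\le n$. Put $H=(I-O)^T(I-O)$ and substitute $b=Sa/\sigma$. Since $b_r=a_r$ and $\|a\|\le\|b\|$,
\begin{equation}
\max_b\Big\{2b_r-\|b\|^2-\tfrac{\sigma^2}4b^THb\Big\}\le\beta\le\sup_b\Big\{2b_r-\tfrac{\sigma^2}4b^THb\Big\}. \label{eq:beta}
\end{equation}

\emph{The solution reveals $\det O$.} Given $\det O=1$, the matrix $O$ fixes a unit vector $v$ that is uniform on the sphere up to sign. Taking $b=v_rv$ in (\ref{eq:beta}) gives $\beta\ge v_r^2$. A coordinate of a uniform unit vector in $\R^r$ has density at most $\sqrt r/2$. So $\beta\ge1/(100r)$ with probability at least $0.9$.

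Given $\det O=-1$, the matrix $-O$ is Haar in $SO(r)$. By (F2), $O$ has the eigenvalue $-1$ and pairs $e^{\pm\mathrm i\vartheta}$ with intensity at most $r/\pi$. The event $\mathcal G$ that all these angles exceed $\vartheta_0=\pi/(20r)$ has probability at least $0.95$, and it is invariant under conjugation. By (\ref{eq:beta}), $\beta\le4(H^{-1})_{rr}/\sigma^2$. Using $|1-e^{\mathrm i\vartheta}|\ge2\vartheta/\pi$, we get
\[
\E[\beta\mathbf 1_{\mathcal G}]\le\frac4{\sigma^2r}\E[\mathbf 1_{\mathcal G}\operatorname{tr}H^{-1}]
\le\frac4{\sigma^2r}\Big(\frac14+\frac{2r}\pi\int_{\vartheta_0}^\infty\frac{\pi^2}{4\vartheta^2}\,d\vartheta\Big)\le\frac{41r}{\sigma^2}.
\]
By Markov's inequality, $\beta\le820r/\sigma^2\le1/(300r)$ with probability at least $0.9$.

The algorithm's output has $\E\|\hat z-z^\star\|^2\le\epsilon n\le10^{-6}q^{-2}$. So $\|\hat z-z^\star\|<1/(300q)$ with probability at least $0.91$. Comparing $(U_i^T\hat x)_r$ with $1/(150r)$ therefore determines $\det O$ correctly with probability at least $0.8$.

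\emph{Few steps reveal nothing about $\det O$.} Fix the algorithm's random seed and the other blocks. For any centre and stepsize, a proximal step of block $i$ returns $EE^T$ times a known vector. It can be computed from one product with $O$ and one with $O^T$, and each product reveals one pair $(a,Oa)$. By induction on the products, the conditional law of $O$ is uniform on the orthogonal matrices consistent with the revealed pairs.

If there are fewer than $r$ pairs, some hyperplane reflection fixes all the revealed vectors $a$. Right multiplication by it preserves the conditional law and reverses the determinant. So $\det O$ is still a uniform sign. If $N_i$ is the number of proximal steps of block $i$, it follows that
\[
0.8\le\tfrac12+\tfrac12\Pr(N_i\ge r/2),
\]
and hence $\E N_i\ge0.3r$.

For a small block, $\hat y_i$ determines the random sign with probability at least $0.9$, while the sign remains uniform as long as the block is not queried. Hence $\E N_i\ge0.8$. In both cases $\E N_i\ge c\,\chi(B_i)$. \qed
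\end{proof}

\begin{proof}[of Corollary~\ref{cor:tight}]
(a) The upper bound follows from (\ref{eq:headline}) and (\ref{eq:chi}). For the lower bound, let each $B_i$ be $\rho_i$ times an isometric embedding of $\R^{q_i}$, with mutually orthogonal ranges. Then $\chi(B_i)=\max\{2,\min\{q_i+1,\lceil\rho_i\rceil\}\}$. Apply Theorem~\ref{th:lower} with $\mathcal I=\{1,\dots,n\}$ and sum over $i$.

(b) Exact envelopes give $k_i=\chi(\sqrt\omega B_i)\le\lceil\sqrt\omega\rceil\chi(B_i)$, so Theorem~\ref{th:main} gives the upper bound. The lower bound is Theorem~\ref{th:lower} with $\mathcal I=\{i\}$. \qed
\end{proof}

\end{document}
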